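# Sharp Bounds on the Number of Weights for Memorization by Deep Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajput et al. (2021) showed that one deep threshold architecture with $O((d+\log n)\log n/\delta+n\log^2 n)$ weights memorizes every $\delta$-separated set of $n$ points in $\mathbb R^d$. Separation there means either distance $\delta$ inside the unit ball or angle $\delta$. We study how far this bound can be lowered, and find that the two notions have different answers. Let $K=\min\{d,\log n\}$ and $n\ge\delta^{-1.01}$. In the ball, and also on the sphere, the optimal number of weights is $\Theta(n/\log n+d\log K/\delta)$. Under angular separation the second term lies between $dK/(\delta\log K)$ and $dK/\delta$, and has order $dK$ for fixed $\delta$. We also solve the underlying geometric problem. Cutting the sphere into pieces of diameter $\delta$ takes $\Theta(d\log d/\delta)$ nonzero coefficients with arbitrary hyperplanes, and $\Theta(d^2/\delta)$ with hyperplanes through the origin.

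## 1 Introduction

An architecture *memorizes* a dataset if it can fit every labeling of it. For threshold activations, the size needed for memorization has been studied since Baum (1988). Vershynin (2020) proved that $\widetilde O(e^{1/\delta^2}(d+\sqrt n)+n)$ weights suffice for $n$ unit vectors at mutual distance at least $\delta$. Rajput, Sreenivasan, Papailiopoulos and Karbasi (2021) brought this down to $\widetilde O(d/\delta+n)$. Their theorem covers points in the unit ball at distance $\delta$, and also points of arbitrary norm at angle $\delta$.

In high dimension, almost all of their weights lie in a dense Gaussian first layer, which has order $d\log n/\delta$ of them. Placing data on coordinate circles shows that $\Omega(d/\delta)$ weights are necessary. It remains to find the factor that multiplies $d/\delta$. For bounded data this factor turns out to be exponentially smaller than $\log n$, but still unbounded.

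**Theorem 1 (Informal).** *For $d\ge\log n$, the smallest threshold architecture that memorizes all $\delta$-separated sets of $n$ points in the unit ball has $\Theta\big(\frac{n}{\log n}+\frac{d\log\log n}{\delta}\big)$ weights.*

Under angular separation almost no saving is possible.

**Theorem 2 (Informal).** *For $d\ge\log n$, an architecture that memorizes all sets of $n$ points with pairwise angles at least $\delta$ must connect every input coordinate to $\Omega\big(\log n+\frac{\log n}{\delta\log\log n}\big)$ neurons.*

We also show that the saving in Theorem 1 requires extra neurons. If the width of the first layer may not depend on $d$, then $d\log n/\delta$ is the exact order as $d\to\infty$, even on the sphere. Table 1 compares the bounds.

| Reference | Number of weights | Data |
|---|---|---|
| Baum & Haussler (1989) | $\Omega(n/\log n)$ | any |
| Vershynin (2020) | $\widetilde O(e^{1/\delta^2}(d+\sqrt n)+n)$ | sphere |
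| Rajput et al. (2021) | $O((d+\log n)\log n/\delta+n\log^2n)$ | ball or angular |
| Rajput et al. (2021) | $\widetilde\Omega(1/\sqrt\delta)$, by counting neurons | sphere |
| **Theorem 1** | $\Theta(n/\log n+d\log K/\delta)$ | ball or sphere |
| **Theorem 2** | $O(n/\log n+dK/\delta)$ | angular |
| **Theorem 2** | $\Omega(n/\log n+dK+dK/(\delta\log K))$ | angular |

*Table 1: Weights needed for memorization, with $K=\min\{d,\log n\}$.*

Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 states the results. Section 5 outlines the construction, Section 6 treats the geometric problem, and Section 7 outlines the lower bounds. Section 8 lists what remains open. Complete proofs are in the appendices.

## 2 Related works

**Memorization with threshold activation.** A threshold architecture with $W$ weights has VC dimension $O(W\log W)$ (Baum & Haussler, 1989). Maass (1994) attained this order on a particular Boolean dataset, using circuit techniques of Nechiporuk and Lupanov. Our lookup tables are a variant of his construction. The closest work is Rajput et al. (2021). From it we take the plan of separating, compressing and then memorizing, and the reduction of lower bounds to hyperplane separation. Dirksen et al. (2024) give bounds adapted to a given labeled dataset. Harel et al. (2024) prove a $d^2$ lower bound for fully connected networks with binary weights. Our lower bounds allow real weights and any sparsity pattern.

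**Memorization with ReLU activation.** ReLU networks can pass real values between layers, and $\widetilde O(d+\sqrt n)$ parameters suffice for separated data (Vardi et al., 2022). Yang & Yang (2026) study the tradeoff between width and depth in that setting.

**Hyperplane tessellations.** One-bit sensing asks how many hyperplanes cut a set into small cells. See Bilyk & Lacey (2015) for upper bounds, and Jacques et al. (2013) and Acharya et al. (2017) for lower bounds by counting cells. Lemma 5 is a sampled form of that counting argument. These works count hyperplanes, while we count nonzero coefficients, as Nelson & Nguyen (2013) do for linear embeddings.

**Other ideas that we use.** Lemma 6 builds on the extremal choice of signs in Bang's (1951) plank theorem. Rescaling before applying that argument goes back to Ball (1991), and our rescaling is a regularized version of those of Tyler (1987) and Forster (2002). Logarithmically spaced thresholds are classical in quantization (Smith, 1957). Linear-size hashing circuits appear in Ishai et al. (2008), and our cascade of tables is a retrieval structure in the spirit of Chazelle et al. (2004).

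## 3 Preliminaries

A threshold network computes
$$x\mapsto\sigma\big(b_L+w_L^\top\sigma(\cdots\sigma(b_1+W_1x)\cdots)\big),\qquad \sigma(t)=\mathbf 1[t\ge0].$$
An *architecture* specifies the layer sizes and the matrix entries that may be nonzero. These entries are its *weights*. Neurons without incoming weights can be removed, so counting biases would at most double the total. The *degree* of an input coordinate is the number of first-layer weights attached to it.

**Definition 1.** An architecture memorizes $X\subset\mathbb R^d$ if every labeling $X\to\{0,1\}$ is realized by some values of its weights and biases.

The following two conditions are those of Rajput et al. (2021).

**Assumption 1 (Angular separation).** The points are nonzero and their pairwise angles are at least $\delta$.

**Assumption 2 (Separation in the ball).** The points have norm at most 1 and their pairwise distances are at least $\delta$.

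**Definition 2.** $W_\angle(n,d,\delta)$ is the least number of weights of an architecture that memorizes every set of at most $n$ points in $\mathbb R^d$ satisfying Assumption 1. Define $W_{\rm ball}$ in the same way with Assumption 2, and $W_{\rm sph}$ with Assumption 2 restricted to unit vectors.

The architecture is fixed before the data, as in the construction of Rajput et al., and the values of its weights are chosen afterwards. Note that $W_{\rm sph}\le\min\{W_{\rm ball},W_\angle\}$.

A first-layer neuron is the indicator of a halfspace. It *separates* two points if it takes different values on them. Only the first layer reads the input, so it must separate any two points with different labels.

**Notation.** Logarithms are natural, $\gamma$ is standard Gaussian measure, and $c,C$ are positive universal constants that may change from line to line. Throughout, $d\ge2$ and $0<\delta\le\delta_0$ for a small universal $\delta_0$. We call $(n,d,\delta)$ *admissible* if $n\ge\delta^{-1.01}$ and the sphere $\mathbb S^{d-1}$ contains $n$ points at pairwise distance at least $\delta$. Any fixed exponent above 1 could replace 1.01. We write
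$$K=\min\{d,\log n\}.$$

We use four published results.

- **(F1)** Any $N\ge r$ real polynomials of degree at most $D$ in $r$ variables take at most $(8eDN/r)^r$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Pollack & Roy, 1993).
- **(F2)** For a class of sets of VC dimension at most $V$, a sample of $O(Vp^{-1}\log(2/p))$ independent points meets every set of measure at least $p$, with probability at least $9/10$ (Haussler & Welzl, 1987; Blumer et al., 1989). We apply this only to semialgebraic classes.
- **(F3)** There are constants $\alpha,\Delta>0$ with the following property. For every large $m$, some binary matrix with $m$ columns, at most $m/2$ rows and at most $\Delta$ ones per row has no nonzero kernel vector over $\mathbb F_2$ of Hamming weight at most $\alpha m$ (Gallager, 1963).
- **(F4)** An architecture that memorizes some set of $n$ points has $\Omega(n/\log n)$ weights (Baum & Haussler, 1989).

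## 4 Main results

For bounded data we determine the number of weights up to a universal constant.

**Theorem 1.** *For all admissible $(n,d,\delta)$, both $W_{\rm ball}$ and $W_{\rm sph}$ are*
$$\Theta\Big(\frac n{\log n}+\frac{d\log K}{\delta}\Big).$$

Under angular separation the factor $\log K$ grows exponentially.

**Theorem 2.** *For all admissible $(n,d,\delta)$,*
$$c\Big(\frac n{\log n}+dK+\frac{dK}{\delta\log K}\Big)\le W_\angle\le C\Big(\frac n{\log n}+\frac{dK}{\delta}\Big).$$
*More precisely, every input coordinate must have degree at least $c\big(K+K/(\delta\log K)\big)$. This degree bound also holds for separated data on the unit sphere if the first-layer biases are required to be zero.*

The two sides differ by a factor of $O(\min\{\log K,1/\delta\})$, so they match for fixed $\delta$. In particular, for $d\ge\log n$, the term $d\log n/\delta$ of Rajput et al. cannot be lowered by more than a factor $O(\log\log n)$ in any theorem that covers Assumption 1.

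The construction for Theorem 1 has a wide first layer. Some growth of the width with $d$ is unavoidable.

**Theorem 3.** *Let $(n,d,\delta)$ be admissible. Suppose that an architecture with $m$ first-layer neurons memorizes every set of at most $n$ unit vectors at pairwise distance at least $\delta$. If $d\ge(m+1)^{(\log n)/\delta}$, then it has $\Omega(d\log n/\delta)$ weights.*

## 5 Memorization with sparse threshold networks

We outline the construction for Theorem 1. Appendix A contains the proof.

**Step 1: Quantizing each coordinate.** Every first-layer neuron reads a single coordinate. Near the value $t$, the thresholds have spacing about $\delta\sqrt{t^2+1/K}$, which takes $O(\log K/\delta)$ thresholds per coordinate. Coarse spacing is affordable at large $t$ because a bounded vector has few large coordinates. After a random shift, two separated points either are certainly distinguished or are distinguished in at least $2K$ coordinates in expectation.

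**Step 2: Compressing at linear cost.** Sparse parity checks distinguish binary codes that differ in few positions, and sampled bits distinguish codes that differ in many. Together they shorten the codes by a constant factor. We repeat this until $O(\log n)$ bits remain.

**Step 3: Storing the labels.** The short codes are hashed into tables of geometrically decreasing size. Points that collide in one table are handled by the smaller ones. A table of $2^\ell$ bits costs $O(2^\ell/\ell)$ weights, for a total of $O(n/\log n)$.

## 6 Sparse hyperplane tessellations

Without a limit on the number of points, the gap between the two settings becomes polynomial in $d$. Call a family of halfspaces a *$\delta$-tessellation* if it separates every two points of $\mathbb S^{d-1}$ at distance at least $\delta$. Its *cost* is the total number of nonzero entries in its normal vectors.

**Theorem 4.**

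*(a) The least cost of a $\delta$-tessellation is $\Theta(d\log d/\delta)$.*

*(b) If all boundary hyperplanes pass through the origin, the least cost is $\Theta(d^2/\delta)$. In this case every coordinate occurs in $\Omega(d/\delta)$ of the hyperplanes.*

Restricting (b) to $s\ge2$ coordinates gives a consequence for one-bit sensing. If $x\mapsto\sigma(Ax)$ distinguishes all $s$-sparse unit vectors at distance at least $\delta$, then every column of $A$ has $\Omega(s/\delta)$ nonzero entries, however many rows $A$ has.

## 7 Lower bound constructions

**Data on the sphere.** We first build a set of $r$-dimensional unit vectors, with all coordinates of order $1/\sqrt r$, that needs $\Omega(r/\delta)$ halfspaces. We then place copies of it on many $r$-element subsets of $k$ coordinates, for each power of two $r$ up to $\sqrt k$.

A neuron that reads only one coordinate of a copy is useful there only if its threshold has order $1/\sqrt r$. Each weight can therefore serve only a bounded number of scales in this way. A neuron with $s$ weights can also read several coordinates of a copy, but this is efficient only for $r$ near $k/s$. Hence the costs of the $\Theta(\log k)$ scales add up. Appendix B contains the proof.

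**Angular separation.** Here we use pairs of points that differ in just one coordinate, so that only the neurons reading this coordinate can help. Drawing the norm from many scales makes the biases useless. Each neuron then handles only the pairs whose other coordinates $z\in\mathbb R^k$ lie in a plank $|\langle w,z\rangle-1|\le C\delta$.

We show that $ck/\delta$ such planks cannot cover the shell $\|z\|\asymp\sqrt k$, and we bound the Gaussian measure of what they miss. After a change of metric, Bang's argument yields an injective, volume-preserving map that pushes typical points out of all the planks. Appendix C contains the proof.

## 8 Conclusion

We determined the number of weights needed to memorize separated data in the ball, and showed that angular separation is a strictly more expensive requirement. Two questions remain open. One is the factor $\log K$ in Theorem 2 when $\delta$ is small; it would disappear if $k^{-C\lambda}$ in Lemma 6 could be replaced by $e^{-Ck}$. The other is the tradeoff between width and weights between the regimes of Theorems 1 and 3.

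## A Proof of the upper bounds in Theorems 1, 2 and 4

The first two lemmas supply the first layer, and the third supplies the rest of the network.

**Lemma 1.** *For any set of at most $n$ points satisfying Assumption 2, all pairs can be separated by $O(\log K/\delta)$ neurons of the form $\sigma(x_i-\theta)$ per coordinate $i$. With $O(\log d/\delta)$ such neurons per coordinate, one can separate all pairs in the unit ball at distance at least $\delta$.*

**Lemma 2.** *There are $O(d/\delta)$ hyperplanes through the origin that separate all pairs of nonzero vectors in $\mathbb R^d$ at angle at least $\delta$.*

**Lemma 3.** *For all $m,n\ge2$, there is an architecture with $O(m+n/\log n)$ weights that memorizes every set of at most $n$ points in $\{0,1\}^m$.*

Lemmas 1 and 2 give the upper bounds in Theorem 4. For Theorem 1, the first layer from Lemma 1 has $m=O(d\log K/\delta)$ neurons with one weight each. It is injective on the data, and we follow it by Lemma 3.

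Under Assumption 1, a Gaussian hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. Hence $O(\log n/\delta)$ hyperplanes suffice, as observed by Rajput et al. (2021, Lemma 1). Together with Lemma 2, this gives a dense first layer with $O(K/\delta)$ neurons. Lemma 3 then gives the upper bound in Theorem 2. ∎

### A.1 Proof of Lemma 1

For $L\ge2$ let $\varphi(t)=\operatorname{arsinh}(t\sqrt L)$, so that $\varphi'(t)=(t^2+1/L)^{-1/2}$. Draw independent uniform $U_i\in[0,1)$. For coordinate $i$ use all thresholds $\theta\in[-1,1]$ with
$$\varphi(\theta)\in\tfrac\delta2(\mathbb Z+U_i).$$
There are at most $1+4\varphi(1)/\delta=O(\log L/\delta)$ of them. We repeat thresholds if necessary, so that their number does not depend on $U_i$.

Let $x,y$ lie in the unit ball with $\|x-y\|\ge\delta$, and put $p_i=2|\varphi(x_i)-\varphi(y_i)|/\delta$. If some $p_i\ge1$, the pair is separated for every shift. Otherwise the coordinates separate it independently, with probabilities $p_i$. In that case the mean value theorem gives
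$$\delta^2\le\sum_i(x_i-y_i)^2\le\frac{\delta^2}4\sum_ip_i^2\Big(x_i^2+y_i^2+\frac1L\Big)\le\frac{\delta^2}4\Big(2+\frac1L\sum_ip_i\Big),$$
so $\sum_ip_i\ge2L$.

For $L=d$ this is impossible, which proves the second assertion. For $L=\log n$ the pair is unseparated with probability at most $e^{-2L}=n^{-2}$, and a union bound covers all pairs of the dataset. Thus $L=K$ proves the first assertion. ∎

### A.2 Proof of Lemma 2

For orthonormal $u,v\in\mathbb R^d$, let
$$E_{u,v}=\big\{T\in\mathbb R^{2\times d}:\ 16\det(Tu,Tv)^2>(\|Tu\|^2+\|Tv\|^2)^2\big\}.$$
The Gaussian measure of $E_{u,v}$ is a positive universal constant. The defining polynomial has degree 4 in $(u,v)$. If these sets shatter $V\ge2d$ matrices, (F1) gives $2^V\le(16eV/d)^{2d}$, so $V=O(d)$. By (F2), some collection of $O(d)$ matrices meets every $E_{u,v}$.

If $T\in E_{u,v}$, the singular values $s_1\ge s_2$ of $T$ on $\operatorname{span}(u,v)$ satisfy $s_2/s_1>1/4$. The induced map on directions has derivative $s_1s_2/\|Tx\|^2>1/4$ in absolute value at each unit vector $x$, and it preserves antipodes. It therefore shrinks angles by a factor of at most 4.

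For each matrix in the collection, pull back $\lceil8\pi/\delta\rceil$ equally spaced lines through the origin of $\mathbb R^2$. A pair at angle at least $\delta$ is mapped by one of the matrices to a pair at angle at least $\delta/4$. One of the lines strictly separates that pair. ∎

### A.3 Proof of Lemma 3

The parity of any chosen subset of $b$ bits can be computed by a fixed two-layer architecture with $O(b^2)$ weights: compare the sum with $1,\dots,b$ and add the results with alternating signs. Copying a bit to the next layer costs one weight.

**Step 1: Compression.** Suppose $m\ge C\log n$, and take $H$ from (F3). Split the coordinates into $\lceil m/10\rceil$ groups of size at most 10, and select one coordinate uniformly from each group. Map $x$ to $Hx$ together with its selected bits.

Distinct points with equal $Hx$ differ in more than $\alpha m$ positions. They agree on all selected bits with probability at most $e^{-\alpha m/10}\le n^{-2}$. So some selection makes the map injective on the data.

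The new length is at most $2m/3$, and the map takes two layers and $O(m)$ weights. The architecture does not depend on the selection, because each selecting neuron is wired to its whole group. Iterating, we reach $b=O(\log n)$ bits with $O(m)$ weights in total.

**Step 2: Tables.** We claim that one architecture of bounded depth with $O(2^\ell/\ell)$ weights computes every Boolean function of $\ell$ bits. We may assume that $\ell$ is large.

Let $a$ be a power of two in $(\ell/8,\ell/4]$. Split the input bits to form integers $(p,q,i)$ that take $P$, $Q$ and $a$ values, where $P\le Q\le2P$ and $PQ=2^\ell/a$. Regard the function value as the $i$-th bit of a word $F(p,q)\in\{0,1\}^a$.

Choose masks $\mu(p)\in\{0,1\}^a$ so that, for each $q$ and each word $\omega$, at most $2P/2^a$ values of $p$ satisfy $F(p,q)\oplus\mu(p)=\omega$. Independent uniform masks work. Indeed, there are at most $2^\ell$ conditions, each fails with probability at most $\exp(-P/(3\cdot2^a))$ by the Chernoff bound, and $P/2^a\ge2^{\ell/4}/\sqrt\ell$.

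Create $2P$ slots, and tag slot $j$ with a word $\omega_j$ so that each word is used $2P/2^a$ times. For each $q$, assign the values $p\in\{0,\dots,P-1\}$ to distinct slots tagged $F(p,q)\oplus\mu(p)$. Let $\pi_j(q)$ be the value in slot $j$, or $-1$ if the slot is empty.

One layer computes the one-hot encodings of $p$ and $q$ and copies the input, with $O(Q\ell)$ weights. The next layer computes $\mu(p)$ and
$$A_j=\sigma(p-\pi_j(q)),\qquad B_j=\sigma(p-\pi_j(q)-1).$$
This takes $O(P(Q+\ell))$ weights, since $p$ is linear in its bits and $\pi_j(q)$ is linear in the one-hot encoding of $q$. Now $A_j-B_j=\mathbf 1[p=\pi_j(q)]$, so
$$\sum_j(A_j-B_j)\,\omega_j=F(p,q)\oplus\mu(p).$$
A third layer computes this word with $O(Pa)$ weights. Removing the mask and selecting bit $i$ take $O(\ell^2)$ more. The total is $O(2^\ell/\ell)$.

**Step 3: Hashing into the tables.** Let $L=\lceil\log_2n\rceil+1$, and let $X_L\subset\mathbb F_2^b$ be the compressed data. Given $X_\ell$ with $|X_\ell|\le2^{\ell-1}$, choose a random linear map $h_\ell:\mathbb F_2^b\to\mathbb F_2^\ell$. Let $X_{\ell-1}$ consist of the points of $X_\ell$ that collide with another point of $X_\ell$. Its expected size is at most $|X_\ell|^2/2^\ell\le2^{\ell-2}$, and we fix a map that meets this bound. Then $X_0$ is empty.

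The network outputs $\bigoplus_{\ell=1}^LT_\ell(h_\ell(x))$, where the tables $T_\ell$ are filled in increasing order of $\ell$. Set $T_\ell=0$ on $h_\ell(X_{\ell-1})$. Every $x\in X_\ell\setminus X_{\ell-1}$ has an entry that no other point of $X_\ell$ uses. Choose this entry so that the parity of the first $\ell$ terms is the label of $x$. By induction, the first $\ell$ terms give the correct label on all of $X_\ell$.

We run the tables in parallel, copying outputs to equalize their depths. The tables, hashes and final parity cost
$$\sum_{\ell\le L}O(2^\ell/\ell)+O(\log^4n)=O(n/\log n)$$
weights. ∎

## B Proof of Theorem 3 and of the lower bounds in Theorems 1 and 4(a)

Our hard datasets are unions of disjoint pairs. The two points of a pair receive different labels, so the first layer must separate every pair.

**Lemma 4.** *Let $M\ge2$ and $p\le1/2$. Suppose that any $M$ halfspaces fail to separate a random pair of points in $\mathbb R^r$ with probability at least $p$. Draw $N=\lceil CMrp^{-2}\log M\rceil$ independent copies of the pair. With probability at least $9/10$, no $M$ halfspaces separate all $N$ pairs.*

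**Lemma 5.** *There is a constant $c_0\in(0,1/2)$ such that, for every $r\ge16$, some union of disjoint pairs $Y_r\subset\mathbb S^{r-1}$ has the following properties.*

1. *Its points have pairwise distances at least $\delta$, and $|Y_r|\le e^{Cr}\delta^{-1}\log(1/\delta)$.*
2. *All coordinates of all its points lie in $J_r=[1/(2\sqrt r),\,2/\sqrt r]$.*
3. *Separating its pairs takes more than $c_0r/\delta$ halfspaces.*

For admissible parameters and small $\delta_0$, the number $n$ is large and
$$\delta^{-1}\log(1/\delta)\le n^{0.995}.\tag{1}$$

**Step 1: A dataset with many scales.** Let $k\ge256$ be a power of 4, and let $r$ range over $16,32,\dots,\sqrt k$. For each $r$, identify $k$ coordinates with $R\times\mathbb F$, where $\mathbb F$ is the field of order $k/r$ and $R\subseteq\mathbb F$ has $r$ elements. The *blocks of scale $r$* are the sets
$$\{(a,\alpha a+\beta):a\in R\},\qquad\alpha,\beta\in\mathbb F.$$
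Two blocks of the same scale share at most one coordinate. A uniform block of scale $r$ contains a given coordinate with probability $r/k$, and two given coordinates with probability at most $(r/k)^2$.

Let $X_k\subset\mathbb S^{k-1}$ contain a copy of $Y_r$ supported on each block of each scale $r$. If $I\ne I'$ are blocks and $|I|\ge|I'|$, then $|I\setminus I'|\ge|I|/2$. By property 2, points from different copies are at distance at least $1/\sqrt8$. Thus $X_k$ is $\delta$-separated, and
$$|X_k|\le k^2e^{C\sqrt k}\,\delta^{-1}\log(1/\delta).\tag{2}$$

**Step 2: The costs of the scales add up.** Suppose that neurons $\sigma(\langle w_j,x\rangle+b_j)$ separate the pairs of $X_k$. Let $s_j$ be the number of nonzero entries of $w_j$ on these $k$ coordinates, and discard the neurons with $s_j=0$.

Suppose that neuron $j$ separates a pair supported on a block $I$. Then either $w_j$ has at least two nonzero entries in $I$, or it has exactly one, say $w_{ji}$, and $-b_j/w_{ji}\in J_r$. Averaging property 3 over the blocks of scale $r$ gives
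$$\frac{c_0r}\delta\le\sum_j\min\Big\{1,\frac{s_j^2r^2}{k^2}\Big\}+\frac rk\,\#\{(j,i):w_{ji}\ne0,\ -b_j/w_{ji}\in J_r\}.$$

Multiply by $k/r$ and sum over $r$. Splitting the sum at $r=k/s_j$ into two geometric series gives
$$\sum_r\min\{k/r,\ s_j^2r/k\}\le4s_j.$$
Also, a real number lies in $J_r$ for at most five powers of two $r$. Therefore
$$\sum_js_j\ge\frac{c_0k}{9\delta}\big(\log_2\sqrt k-3\big)\ge\frac{ck\log k}\delta.\tag{3}$$

**Step 3: Theorems 1 and 4(a).** Suppose $K\ge256$, and let $k$ be the largest power of 4 not exceeding $K$. By (1) and (2), $|X_k|\le n$. The architecture must memorize a copy of $X_k$ on each of $\lfloor d/k\rfloor$ disjoint groups of coordinates. By (3), it has $\Omega(d\log K/\delta)$ first-layer weights.

If $K<256$, take $2\lfloor1/\delta\rfloor$ equally spaced points with alternating labels on the unit circle of a coordinate plane. A halfspace separates at most two consecutive pairs, so the two coordinates have total degree $\Omega(1/\delta)$. Summing over disjoint coordinate planes gives $\Omega(d/\delta)$.

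Together with (F4) and $W_{\rm sph}\le W_{\rm ball}$, this proves the lower bound in Theorem 1. The same argument with $d$ in place of $K$, and no restriction on the number of points, proves the lower bound in Theorem 4(a).

**Step 4: Theorem 3.** Take $r=\lfloor c\log n\rfloor\ge16$ with $c$ small, so that $|Y_r|\le n$ by (1). Put $D=c_0r/\delta\le(\log n)/(2\delta)$. No $r$ input coordinates can all have the same set of at most $D$ neighbors, since a copy of $Y_r$ on those coordinates could not be memorized.

There are at most $(m+1)^D\le\sqrt d$ such neighbor sets. Hence at most $r\sqrt d\le d/2$ coordinates have degree at most $D$. The other coordinates carry at least $dD/2=\Omega(d\log n/\delta)$ weights. ∎

**Remark.** If $n\ge(d/\delta)^{1.01}$, all the copies in Step 3 fit into one dataset. That single labeled dataset forces $\Omega(d\log K/\delta)$ nonzero first-layer weights, even if the architecture is chosen after seeing it.

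### B.1 Proof of Lemma 4

Each choice of $M$ halfspaces defines the set of pairs that it fails to separate. Its trace on $V\ge r+1$ pairs is determined by the signs of $2VM$ linear polynomials in $M(r+1)$ parameters. If the pairs are shattered, (F1) gives
$$2^V\le\big(16eV/(r+1)\big)^{M(r+1)},$$
so $V=O(Mr\log M)$. Now apply (F2). ∎

### B.2 Proof of Lemma 5

Let $q=\lfloor10^{-4}/\delta\rfloor$ and $M=rq$. Divide $[1,2)^r$ into $q^r$ equal subcubes. Choose one uniformly, draw $\xi,\xi'$ independently and uniformly from it, and put $x=\xi/\|\xi\|$ and $x'=\xi'/\|\xi'\|$. All coordinates of $x$ and $x'$ lie in $J_r$.

Fix $M$ halfspaces. The value $\sigma(\langle w,x\rangle+b)$ is determined by the signs of $\langle w,\xi\rangle$ and $\langle w,\xi\rangle^2-b^2\|\xi\|^2$. The subcube is determined by the signs of $rq$ further linear polynomials. By (F1), these $3rq$ signs divide $[1,2)^r$ into at most $(48eq)^r$ classes. Let $v_a$ be their volumes. By Cauchy–Schwarz, $\xi$ and $\xi'$ lie in the same class with probability
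$$q^r\sum_av_a^2\ge(48e)^{-r}\ge e^{-5r}.$$
On this event $x$ and $x'$ are not separated.

Next fix a unit vector $y$. If $\|x'-y\|<\delta$, then $\xi'$ is within $2\sqrt r\,\delta$ of the line $\mathbb Ry$. Inside a cube of side $a$, this region lies in a cylinder of length $a\sqrt r$ whose cross-section has volume at most $(9\delta)^{r-1}$. It therefore occupies a fraction of the cube that is at most
$$\sqrt r\,(9\delta/a)^{r-1}\le(10\delta/a)^{r-1}.\tag{4}$$
Taking $a=1/q$ shows that $\Pr(\|x-x'\|<\delta)\le10^{-3(r-1)}\le\frac12e^{-5r}$.

Condition the pair on $\|x-x'\|\ge\delta$. Lemma 4 now applies with $p=\frac12e^{-5r}$, and gives $N\le e^{Cr}\delta^{-1}\log(1/\delta)$. The conditioning at most doubles probabilities. By (4) with $a=1$, the probability that two points from different sampled pairs are closer than $\delta$ is at most
$$4N^2(10\delta)^{r-1}\le e^{Cr}\delta^{r-5}<\tfrac12,\tag{5}$$
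provided $\delta_0$ is small. Some sample therefore has all three properties. ∎

## C Proof of the lower bounds in Theorems 2 and 4(b)

Let $\mathcal A=\{z\in\mathbb R^k:\sqrt k/4\le\|z\|\le3\sqrt k\}$, and let $k_0$ be a large universal constant.

**Lemma 6.** *Let $k\ge k_0$ and $0<\eta\le1/2$, and let $w_1,\dots,w_M\in\mathbb R^k$ be arbitrary. Put $\lambda=M\eta$ and*
$$G=\{z\in\mathcal A:\ |\langle w_j,z\rangle-1|\ge\eta\text{ for all }j\}.$$

*(a) If $\lambda\le10^{-4}k$, then $\gamma(G)\ge\frac12k^{-C\lambda}$.*

*(b) If $M\le k/4$, then $\gamma(G)\ge e^{-k}$.*

**Step 1: Pairs that differ in one coordinate.** Fix an input coordinate, call it $x_0$, and choose $k$ others. All remaining coordinates will be zero. For $z\in\mathcal A$ and $\rho>0$, consider the pair
$$x^\pm=\rho\big((1\pm10\delta)\sqrt k,\ z\big).$$
Write $a=\|z\|/\sqrt k\in[1/4,3]$. The derivative of $t\mapsto\arctan(t/a)$ is at least $1/10$ on $[1/2,3/2]$. So the angle between $x^+$ and $x^-$ is at least $2\delta$, and their normalizations are at distance at least $\delta$.

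A neuron with zero weight on $x_0$ cannot separate this pair. The boundary of any other neuron can be written as $x_0/\sqrt k=\langle w_j,x'\rangle+\beta_j$, where $x'\in\mathbb R^k$ denotes the other chosen coordinates. It separates the pair only if
$$|\langle w_j,z\rangle+\beta_j/\rho-1|\le10\delta.\tag{6}$$
From now on $\eta=20\delta$.

For small $k$ we use the points $(t,1)$ with $t\in4\delta\mathbb Z\cap[0,1]$ instead. Their pairwise angles are at least $2\delta$. Each neuron separates at most one consecutive pair, and it must read $x_0$ to do so. This gives the baseline degree bound $\Omega(1/\delta)$. If the biases are zero, the points can be normalized without changing any output, so the baseline then holds on the sphere as well.

**Step 2: Theorem 4(b).** Take $k=d-1$. If $k<k_0$, the baseline suffices. Otherwise, suppose that $x_0$ occurs in at most $10^{-4}k/\eta$ of the hyperplanes. Lemma 6(a) gives a point $z\in G$. All $\beta_j$ vanish, so (6) fails for every $j$. Hence the normalizations of $x^\pm$ are not separated, a contradiction.

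**Step 3: Removing the biases.** Let $k\ge k_0$ and
$$M=\big\lfloor ck\big(1+1/(\delta\log k)\big)\big\rfloor$$
with $c$ small. Either $M\le2ck$ or $M\eta\le40ck/\log k$. In both cases Lemma 6 gives $\gamma(G)\ge p:=e^{-k}$ for any $M$ vectors.

Set $R=2M/p$ and $\Lambda=(3R\sqrt k+2)/\delta$. Draw $z$ from $\gamma$ conditioned on $\mathcal A$, and independently draw $\rho$ uniformly from $\{\Lambda,\Lambda^2,\dots,\Lambda^{2M}\}$. Fix at most $M$ neurons with nonzero weight on $x_0$. Call $\rho$ *bad* for $j$ if
$$10\delta\le|\beta_j|/\rho\le3R\sqrt k+2.$$
Each $j$ has at most one bad scale. So at least half of the scales are bad for no $j$, and we fix such a scale.

Suppose $\|w_j\|\le R$ and $z\in G$. Then (6) fails. If $|\beta_j|/\rho<10\delta$, this follows from the definition of $G$. If $|\beta_j|/\rho>3R\sqrt k+2$, it follows from $|\langle w_j,z\rangle|\le3R\sqrt k$.

Suppose instead $\|w_j\|>R$. Then the set of $z$ satisfying (6) has Gaussian measure at most $1/R$. All these sets together remove measure at most $p/2$ from $G$.

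Since $G\subseteq\mathcal A$, conditioning on $\mathcal A$ only increases the probability of what remains. The random pair is therefore unseparated with probability at least $p/4$.

**Step 4: Theorem 2.** Apply Lemma 4 to this distribution, with $N\le e^{Ck}\delta^{-1}\log(1/\delta)$ pairs. With probability at least $9/10$, separating them takes more than $M$ neurons that read $x_0$.

The last $k$ coordinates of a normalized sample point form a vector of norm at least $1/7$ in the direction of $z$. If normalized points from two different pairs are within $\delta$, then the corresponding unit directions are within $14\delta$. These directions are independent and uniform on $\mathbb S^{k-1}$, so this has probability at most $(C\delta)^{k-1}$. The union bound in (5) applies again. Hence some sample also has normalized points at pairwise distance at least $\delta$, and in particular satisfies Assumption 1.

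Take $k=\lfloor cK\rfloor$ with $c$ small. Then $k\le d-1$, and $2N\le n$ by (1). If $k\ge k_0$, the degree of $x_0$ exceeds
$$M=\Omega\big(K+K/(\delta\log K)\big).$$
If $k<k_0$, then $K$ is bounded and the baseline gives the same bound. Summing over the coordinates and using (F4) proves the lower bound on $W_\angle$. When the first-layer biases are zero, we normalize the dataset and obtain the assertion for the sphere. ∎

### C.1 Proof of Lemma 6(a)

**Step 1: Choosing a metric.** Put $\tau=1/(36k)$ and
$$f(s)=\int_0^s\frac{dt}{(t+\tau)(1+\sqrt t)},\qquad\text{so that}\qquad 0\le f\le\log(1+1/\tau)+2.$$
Let $\Sigma$ minimize
$$\Phi(\Sigma)=\operatorname{tr}\Sigma-\log\det\Sigma+64\eta\sum_jf(w_j^\top\Sigma w_j)$$
over positive definite matrices. A minimizer exists because $\Phi\to\infty$ when an eigenvalue tends to $0$ or $\infty$. Define
$$s_j=w_j^\top\Sigma w_j,\qquad a_j=64\eta f'(s_j),\qquad B=\sum_ja_jw_jw_j^\top.$$

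Stationarity gives $\Sigma^{-1}=I+B$. Since $sf'(s)\le1$,
$$k-\operatorname{tr}\Sigma=\operatorname{tr}(B\Sigma)=\sum_ja_js_j\le64\lambda.\tag{7}$$
Combining this with $\Phi(\Sigma)\le\Phi(I)$ gives
$$-\log\det\Sigma\le64\lambda(1+\sup f)\le C\lambda\log k.\tag{8}$$

Write $\langle x,y\rangle_*=x^\top\Sigma^{-1}y$, so that $\|x\|_*^2=\|x\|^2+x^\top Bx$. Let
$$U=\{u:\ \sqrt k/2\le\|u\|_*\le2\sqrt k,\quad u^\top Bu\le256\lambda\}.$$
For $u\sim\mathcal N(0,\Sigma)$, the variable $\|u\|_*^2$ is chi-squared with $k$ degrees of freedom. By (7) and Markov's inequality, $\Pr(u\in U)\ge1/2$.

**Step 2: Pushing points out of the planks.** Let $J=\{j:s_j\ge\tau\}$, and put $t_j=2\eta/s_j$ for $j\in J$. For $S\subseteq J$ let $h_S=\sum_{j\in S}t_j\Sigma w_j$. Given $u\in U$, choose $S$ to maximize
$$\tfrac12\|u+h_S\|_*^2-\sum_{j\in S}t_j,$$
breaking ties in a fixed order. Put $h=h_S$, $z=z(u)=u+h$ and $Z_j=\langle w_j,z\rangle$.

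Adding $j\in J\setminus S$ changes the objective by $t_j(Z_j+\eta-1)$. Removing $j\in S$ changes it by $t_j(1+\eta-Z_j)$. Neither change is positive, so
$$Z_j\le1-\eta\quad(j\in J\setminus S),\qquad Z_j\ge1+\eta\quad(j\in S).\tag{9}$$

In particular $z$ determines $S$, and hence $u$. The map $u\mapsto z(u)$ is thus injective. It is a translation on each of finitely many measurable pieces, so it preserves Lebesgue measure.

**Step 3: Bounding the displacement.** Let $P=\langle z,h\rangle_*=\sum_{j\in S}t_jZ_j$. Comparing $S$ with the empty set gives $\|z\|_*\ge\|u\|_*$. Since $\|u\|_*^2=\|z\|_*^2-2P+\|h\|_*^2$, we get
$$\|h\|_*^2\le2P,\qquad\|u\|_*^2\le\|z\|_*^2\le\|u\|_*^2+2P.\tag{10}$$

We claim that $t_jZ_j\le2\eta+a_jZ_j^2/8$ for every $j\in S$.

- If $\tau\le s_j\le1$, then $f'(s_j)\ge1/(4s_j)$, so $a_j/8\ge t_j$. The claim follows from $Z_j\ge1$.
- If $s_j>1$, then $f'(s_j)\ge1/(4s_j^{3/2})$, so $a_j/8\ge t_j/\sqrt{s_j}$. The claim follows from $Z_j\le\sqrt{s_j}+Z_j^2/\sqrt{s_j}$ and $t_j\sqrt{s_j}\le2\eta$.

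Summing over $S$ gives $P\le2\lambda+z^\top Bz/8$. Together with (10), this gives
$$z^\top Bz\le2u^\top Bu+2h^\top Bh\le512\lambda+4P\le520\lambda+\tfrac12z^\top Bz.$$
Therefore $z^\top Bz\le1040\lambda$ and $P\le132\lambda$.

As $\lambda\le10^{-4}k$, it follows that
$$\|z\|^2\le\|z\|_*^2\le4k+264\lambda\le9k,\qquad\|z\|^2\ge k/4-1040\lambda\ge k/16.$$
So $z\in\mathcal A$. For $j\notin J$, Cauchy–Schwarz gives
$$|Z_j|\le\sqrt{s_j}\,\|z\|_*\le3\sqrt{k\tau}=\tfrac12\le1-\eta.$$
With (9), this shows that $z(u)\in G$ for every $u\in U$.

**Step 4: Measuring the image.** By (10), $\|z(u)\|^2\le\|u\|_*^2+264\lambda$. Since the map is injective and preserves Lebesgue measure,
$$\gamma(G)\ge(2\pi)^{-k/2}\int_Ue^{-\|z(u)\|^2/2}\,du\ge e^{-132\lambda}\sqrt{\det\Sigma}\;\Pr(u\in U).$$
By (8), the right side is at least $\frac12k^{-C\lambda}$. ∎

### C.2 Proof of Lemma 6(b)

This is the standard pigeonhole bound for Bohr sets. Write $z=g-g'$ with independent $g,g'\sim\mathcal N(0,I/2)$. Divide $\mathbb R/2\mathbb Z$ into four equal arcs, and record which arc contains each $\langle w_j,g\rangle$. There are $4^M$ possible records, so $g$ and $g'$ have the same record with probability at least $4^{-M}$.

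On that event, every $\langle w_j,z\rangle$ is within $1/2$ of an even integer, and hence at distance at least $1/2\ge\eta$ from 1. The chi-squared tail bounds give $\Pr(z\notin\mathcal A)\le2e^{-k/2}$. Therefore
$$\gamma(G)\ge4^{-k/4}-2e^{-k/2}\ge e^{-k}$$
for $k\ge k_0$. ∎
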